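# One Honest Witness Can Rescue Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2025) showed that a sublinear amount of utility poisoning, aimed at one agent, derails bandit learning in strongly monotone games, and that faster dynamics are cheaper to derail. We ask whether the agents who were *not* poisoned can rescue the one who was. We consider any known closed class of smooth strongly monotone games in which the agents feel each other's moves. For every proper subset of victims, we determine exactly which outcomes a sublinear attacker can force: they are the equilibria of explicit *decoy* games. A single payoff-based dynamics confines every such attack to these outcomes, without knowing the victims or the budget. In two-agent zero-sum games, common-payoff games, and Cournot games with positive outputs, the attacker must therefore poison *every* agent. In these classes the efficiency–robustness trade-off also disappears. If one unidentified agent is left alone, we obtain last-iterate squared error $\tilde O(t^{-1/2}+B_t/t)$, where $B_t$ is the unknown total corruption. Both terms are optimal up to logarithms.

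## 1 Introduction

Multi-agent learning with bandit feedback trusts a very thin signal: each agent sees one number per round. In strongly monotone games this is enough to reach the Nash equilibrium (NE) at a polynomial rate (Bravo et al., 2018; Ba et al., 2024). Yao et al. (2025) exposed the price of this trust. Their single-agent utility shifting attack (SUSA) shows one victim the payoffs of a different game, chosen so that the lie vanishes at that game's equilibrium. The better the agents converge, the less the attacker pays.

Consider this attack on a two-agent zero-sum game. The victim's payoff is falsified, but the opponent holds an exact copy of it, with the sign reversed. Likewise, every firm in a Cournot market observes evidence about the same demand curve. *When can the unpoisoned agents act as witnesses, and how many agents must an attacker really poison?*

Holding the evidence is not enough. No agent knows whether it is a witness or a victim. A warning can reach a victim only through the payoffs that the attacker controls, so warnings can be erased or forged. Finally, all checking and warning must fade away, because the actions themselves have to converge.

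We overcome these obstacles and make three contributions.

1. We characterize the outcomes that sublinear poisoning of a given set of agents can force, game by game (Theorem 1).
2. Under a local condition on the class, we give a dynamics that has the optimal rate without corruption, tolerates every $o(T)$ budget, and is optimal in between, up to logarithms (Theorems 2 and 3).
3. We compute the number of victims needed in standard classes. When the payoffs obey linear identities, it is the minimum distance of the corresponding linear code (Proposition 2).

These results are compatible with the attack of Yao et al., whose proof applies the learners' convergence guarantee to the *corrupted* game. They show that this is essential: fast convergence on the true game, or even on its whole class, does not cause vulnerability.

**Related Work.** The attack side of our characterization is the imitation argument of Liu & Shroff (2019) and Yao et al. (2025). Wang et al. (2022) characterized attackability for a single linear bandit learner, and Aguilar Escamilla et al. (2026) did so for linear MDPs. Their requirement that the target's reward stay unchanged is our second decoy condition. The link between undetectable attacks and sparse codewords is familiar from false data injection, where a central estimator reads all the sensors (Liu et al., 2009). Our contribution is the matching defense for agents who have only their own poisoned payoffs.

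A single learner facing an unknown budget, spent after its action is seen, must trade efficiency for robustness (Bogunovic et al., 2021; He et al., 2022; Cheng et al., 2024). Rangi et al. (2022) avoid this by letting the learner request verified rewards, whereas our agents never know that an observation is clean. In games, Tsuchiya et al. (2024) obtain corruption-adaptive regret bounds with gradient feedback, and Zhou et al. (2025) obtain pointwise convergence under finite total corruption. Tang et al. (2026) study a different threat, a player who correlates its exploration with another's. The closest last-iterate bandit guarantee we know is Theorem 2 of Yao et al., compared with ours in Section 4.

We borrow two ideas. Signalling through actions is standard in multi-player bandits (Boursier & Perchet, 2019), also under attack (Shi & Shen, 2020; Mahesh et al., 2022). Raising one's effort after each detected error appears in Shi & Shen and in resource-competitive communication (King et al., 2011; Dani et al., 2015).

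## 2 Preliminaries

### 2.1 Regular and Audible Games

There are $n\ge2$ agents. Agent $i$ has a compact convex action set $X_i\subset\mathbb R^{d_i}$ with nonempty interior. After a common rescaling, $X_i$ contains the unit ball around a known point $p_i$. Let $X=\prod_iX_i$ and let $R$ be its diameter. A game is a tuple $u=(u_1,\dots,u_n)$ of utilities on $X$, and $v(x)=(\nabla_{x_i}u_i(x))_i$.

Fix $\beta,L>0$ and $\mu\in(0,1]$. A game is **regular** if $|u_i|\le L$, $\|\nabla u_i\|\le L$, each $\nabla u_i$ is $L$-Lipschitz, and
$$\langle v(x)-v(x'),x-x'\rangle\le-\beta\|x-x'\|^2\qquad\text{for all }x,x'\in X.$$
A regular game has a unique NE $x^*(u)$ (Rosen, 1965), which may lie on the boundary.

Let $e_j$ be the direction of agent $j$'s first coordinate. The *range* of a list of numbers is its maximum minus its minimum.

**Definition 1 (Audible games).** A game is audible if, for all $i\ne j$, $h\in(0,1]$ and $x$ with $x\pm he_j\in X$, the numbers $u_i(x-he_j)$, $u_i(x)$, $u_i(x+he_j)$ have range at least $\mu h^2$.

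It suffices that the slope of $u_i$ along $e_j$ always has magnitude at least $\mu/2$. It also suffices that $u_i$ is $2\mu$-strongly concave or convex along $e_j$. Hence regular two-agent zero-sum games and regular common-payoff games are automatically audible, with $\mu=\min\{1,\beta/2\}$.

### 2.2 Learning Dynamics under Utility Poisoning

In round $t$ the agents play $x_t\in X$, and agent $i$ observes only
$$y_{i,t}=u_i(x_t)+\xi_{i,t}+c_{i,t}.$$
Given the past and $x_t$, the noise $\xi_{i,t}$ is centered and 1-sub-Gaussian. Our defenses work for any such noise. Our attacks use independent standard Gaussian noise unless stated otherwise.

An **attack on $V\subseteq[n]$** has $c_{i,t}=0$ for $i\notin V$. Agents outside $V$ are **honest**. The attacker knows the game and sees the current actions, the current noise and the agents' internal states. Its budget is
$$B_T=\sum_{t\le T}\sum_i|c_{i,t}|.$$
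The attack is **sublinear** if $\mathbb EB_T=o(T)$.

A **dynamics** assigns an algorithm to each agent. The agents know their indices, the round number, $X$, the constants, and a class $\mathcal C$ containing the game. They have no communication channel or shared randomness, and they do not see each other's actions. They know nothing about $V$ or $B_T$. A dynamics is **consistent** if, without an attack, $\mathbb E\|x_t-x^*(u)\|^2\to0$ for every $u\in\mathcal C$ and every admissible noise.

## 3 The Exact Power of Sublinear Poisoning

### 3.1 Decoys Are the Only Threat

**Definition 2 (Decoys).** A game $\tilde u\in\mathcal C$ with equilibrium $\tilde x$ is a $V$-decoy for $u$ if

1. $\tilde u_i=u_i$ on all of $X$ for every $i\notin V$, and
2. $\tilde u_i(\tilde x)=u_i(\tilde x)$ for every $i$.

We write $\mathcal D(u,V)$ for the set of equilibria of all $V$-decoys. It always contains $x^*(u)$.

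The first condition says that no honest agent can contradict the decoy. The second says that the deception is free once the agents have converged.

**Theorem 1.** *Let $\mathcal C$ be a class of regular games.*

1. ***[Attack]*** *For every consistent dynamics, $u\in\mathcal C$, $V\subseteq[n]$ and $\tilde x\in\mathcal D(u,V)$, some sublinear attack on $V$ gives $\mathbb E\|x_t-\tilde x\|^2\to0$.*
2. ***[Defense]*** *Suppose $\mathcal C$ is closed under uniform limits and its games are audible. There is one consistent dynamics such that, for every $u\in\mathcal C$, every $V\ne[n]$ and every sublinear attack on $V$,*
$$\mathbb E\,\operatorname{dist}\big(x_t,\mathcal D(u,V)\big)^2\to0 .$$

The same dynamics is thus as robust as possible for every game and every proper victim set at once. The proof of Part 1 also applies to consistent dynamics that can communicate freely, so free communication would not shrink the set of forcible outcomes.

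Define the **poisoning number** $\nu(\mathcal C)$ as the least $|V|$ such that $\mathcal D(u,V)\ne\{x^*(u)\}$ for some $u\in\mathcal C$. SUSA constructs a one-victim decoy among unrestricted games. Section 5 shows that many familiar classes have $\nu=n$.

### 3.2 How a Witness Makes Itself Heard

The defense works in stages of increasing effort. In each stage the agents gather data, announce it through small movements, and check whether all announcements fit one game in $\mathcal C$. Any dissatisfied agent calls for another stage, with movements twice as large.

An honest agent hears every announcement correctly, so it keeps calling until the reports really fit. A victim may be deaf to these calls, or may hear calls that nobody made. But once the movements are too large for the attacker to afford, everybody hears correctly and the calling stops. The escalation therefore goes far enough without going too far, and nobody needs to learn who is honest.

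Appendix A defines this routine. Appendix B uses it to enforce both decoy conditions, and to agree on a random time for the rare global inspections that Theorem 1 needs.

## 4 Efficiency without a Trade-Off

Theorem 1 gives no rate. We obtain one when the honest agents' evidence is local.

**Definition 3 (Witnessed sets).** A set $V\ne[n]$ is witnessed in $\mathcal C$ if there is $\Lambda$ such that, for all $u,u'\in\mathcal C$ and $x\in X$,
$$\|v(x)-v'(x)\|\le\Lambda\Big(\max_{i}|u_i(x)-u'_i(x)|+\max_{j\notin V}\|\nabla u_j(x)-\nabla u'_j(x)\|\Big).\tag{1}$$

Here $\nabla u_j$ is the gradient in all agents' coordinates. The condition says that the victims' marginal utilities are determined by the payoff levels and the honest agents' slopes.

Let $\psi(b)=b\ln^3(e^3/b)$ for $0<b\le1$, with $\psi(0)=0$ and $\psi(b)=27$ for $b>1$. This function is continuous, nondecreasing and concave.

**Theorem 2.** *Let $\mathcal C$ be a class of regular audible games. There is a deterministic dynamics such that, for every $u\in\mathcal C$, every witnessed $V$, every attack on $V$ and every $t\ge2$,*
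$$\mathbb E\|x_t-x^*(u)\|^2\le C\left(\frac{\ln^2t}{\sqrt t}+\psi\Big(\frac{\mathbb EB_t}{t}\Big)\right).\tag{2}$$
*The constant $C$ depends only on $n,X,\beta,L,\mu,\Lambda$. Almost surely, the same bound without expectations holds for all large $t$.*

Every sublinear attack therefore fails, and a budget $t^\rho$ gives squared error $\tilde O(t^{\max\{-1/2,\,\rho-1\}})$. The guarantee stated by Yao et al. for mirror descent is $O(t^{2(\rho-1)/3})$ for $\rho\ge1/4$, with a learning rate tuned to $\rho$. Their result needs no witness. With a witness, we improve the exponent for every $\rho\in(1/4,1)$ and need no tuning.

The last honest agent matters a great deal. If it too is poisoned, the proof of Theorem 1(1) steers our dynamics to any $[n]$-decoy with budget $\tilde O(T^{3/4})$.

Neither term of (2) can be improved by more than logarithms, even if the victim and the budget are known.

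**Theorem 3.** *Consider two-agent zero-sum games on $[-1,1]^2$ with $\beta=1$ and $L=4$. For every dynamics, $T\ge1$ and $B\in[0,T]$, there are a regular game and an attack on agent 1 with $B_T\le B$ such that*
$$\frac1T\sum_{t\le T}\mathbb E\|x_t-x^*\|^2\ge\max\Big\{\frac1{144\sqrt T},\frac{B}{36T}\Big\}.$$

One can also insure against being wrong about the class.

**Proposition 1.** *For each $\alpha\in(0,1/4)$, a variant of the dynamics in Theorem 2 has both of the following properties.*

1. *Without an attack, its expected squared error is $O(t^{-2\alpha})$ in every regular game.*
2. *In every game of $\mathcal C$, its expected squared error is $\tilde O(t^{-1/2}+t^{\rho-1})$ under any attack on a witnessed set with $B_t\le t^\rho$ for all $t$, where $0\le\rho<1-2\alpha$.*

This variant is an $(\alpha,2)$-MAL dynamics in the sense of Yao et al. on all regular games. It pays for robustness only on games outside $\mathcal C$. The proofs for this section are in Appendix C.

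## 5 Examples

**Proposition 2 (Linear identities).** *Let $W\subseteq\mathbb R^n$ be a subspace on which no coordinate vanishes identically. Let $\mathcal C_W$ consist of all regular audible games with $u(x)\in W$ for all $x$.*

1. *If no nonzero vector of $W$ is supported in $V$, then $V$ is witnessed.*
2. *Otherwise, if $L$ is large enough, some game in $\mathcal C_W$ has a $V$-decoy with a different equilibrium.*

*For large $L$, $\nu(\mathcal C_W)$ is therefore the least number of nonzero coordinates of a nonzero vector in $W$.*

**Proposition 3 (Cournot and Tullock games).** *Let $X_i=[\underline x,\bar x]$ with $\underline x>0$, and fix $b_0>0$. Let $\mathcal C$ consist of all regular games*
$$u_i(x)=x_i\big(\pi(x_1+\dots+x_n)-\gamma_i\big),\qquad \pi'\le-b_0,$$
*where the price curve $\pi$ and the marginal costs $\gamma_i$ are unknown. These games are audible, and every $V\ne[n]$ is witnessed. If $\mathcal C$ contains a linear-price game with an interior NE, together with all small changes of its intercept and slope, then $\nu(\mathcal C)=n$.*

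Tullock contests with linear costs are the case $\pi(S)=1/(a+S)$. Both propositions are proved in Appendix D. Under their assumptions we obtain the following values.

| Class | Victims needed |
|---|---|
| Unrestricted games | $1$ |
| Two-agent zero-sum games | $2$ |
| Audible $n$-agent zero-sum games | $2$ |
| Common-payoff or two-team zero-sum games | $n$ |
| Cournot games with positive outputs | $n$ |

Theorem 1 also uses evidence that is not local. In a symmetric game, one agent's utility function determines all the others by permuting actions. So in any closed class of regular audible symmetric games, one honest agent defeats every sublinear attack.

## 6 Discussion

The vulnerability of a learning system depends on how much its agents' payoffs reveal about each other. Two hypotheses of our defense cannot be dropped, as Appendix D shows. Without audibility, a witness may have no way to reach the victim. The honest agent must also stay honest: an attacker who touches only one agent per round, but may switch agents, can imitate an attack on all of them.

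Our dynamics are cooperative protocols. We make no claim about regret or incentives when an agent departs from them. We have not optimized the dependence on dimension, and testing whether reports fit an arbitrary class need not be computationally efficient. It remains open to characterize the forcible outcomes when only some pairs of agents hear each other.

## References

- J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong, H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
- W. Ba, T. Lin, J. Zhang, Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856, 2024.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
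- M. Bravo, D. Leslie, P. Mertikopoulos. Bandit learning in concave N-person games. NeurIPS, 2018.
- Y. Cheng, F. Yao, X. Liu, H. Xu. Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204, 2024.
- V. Dani, M. Movahedi, J. Saia, M. Young. Interactive communication with unknown noise rate. ICALP, 2015.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- V. King, J. Saia, M. Young. Conflict on a communication channel. PODC, 2011.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- Y. Liu, P. Ning, M. Reiter. False data injection attacks against state estimation in electric power grids. CCS, 2009.
- S. Mahesh, A. Rangi, H. Xu, L. Tran-Thanh. Multi-player bandits robust to adversarial collisions. arXiv:2211.07817, 2022.
- A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI, 2022.
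- J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. Econometrica, 1965.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- C. Shi, C. Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. arXiv:2011.01090, 2020.
- M. Tang, M. Abdelgalil, J. I. Poveda. The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning. arXiv:2610.09120, 2026.
- T. Tsuchiya, S. Ito, H. Luo. Corrupted learning dynamics in games. arXiv:2412.07120, 2024.
- H. Wang, H. Xu, H. Wang. When are linear stochastic bandits attackable? ICML, 2022.
- F. Yao, Y. Cheng, E. Wei, H. Xu. Single-agent poisoning attacks suffice to ruin multi-agent learning. ICLR, 2025.
- N. Zhou, J. Dong, B. Wang. Pointwise convergence in games with conflicting interest. arXiv:2505.15454, 2025.

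## Appendix A: The Escalation Routine

In this appendix the game is regular and audible.

### A.1 Slots, Bits and Tasks

A **slot** is a block of rounds in which the action profile is constant. An agent's **reading** is the average of its observations in the slot. Its **error** is the reading minus its true utility.

Each agent $j$ has a **rest point** $z_j\in X_j$, which it plays unless told otherwise. For $h\le1$ put $z_j^h=(1-h)z_j+hp_j$. By convexity, the ball of radius $h$ around $z_j^h$ lies in $X_j$, and its points are within $Rh$ of $z_j$.

Stage $\ell$ uses the radius $h=2^{-\ell}$. The stage is **clear for agent $i$** if all of that agent's errors in it have magnitude at most $\mu h^2/5$. It is **clear** if it is clear for everyone.

Agent $j$ **sends a bit** in three slots while the others rest. For a 1 it plays $z_j^h-he_j$, $z_j^h$, $z_j^h+he_j$. For a 0 it rests. A listener reads 1 exactly when its three readings have range above $\mu h^2/2$. The true range is either zero or at least $\mu h^2$, and errors of size $\mu h^2/5$ change it by at most $2\mu h^2/5$. So *an agent reads every bit correctly in a stage that is clear for it*.

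Fix an integer $A\ge L$ that bounds the magnitude of all coordinates on $X$. To **round** a number is to replace it by the nearest multiple of $h$ in $[-A,A]$. The result takes $O(\ell)$ bits. If the quantity being estimated lies in $[-A,A]$, rounding adds at most $h/2$ to the error.

A **task** specifies the following for each $\ell$:

- an optional *check*, which is one slot at rest that may alarm some agents;
- a *work* step with a fixed number of slots, after which each participant holds a *report* with a fixed number of bits;
- a set of *acceptable* lists of $n$ reports.

Every task must be **complete**: if the stage is clear and all agents take part, their reports are acceptable.

**Algorithm 1 (Escalation).** All agents start *alarmed*. For $\ell=J,J-1,\dots,1$:

1. **Check.** Perform the check, if there is one.
2. **Call.** In turn, each agent sends 1 if it is alarmed and 0 otherwise. An agent is *active* in this stage if it is alarmed or reads a 1.
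3. **Work.** Active agents perform the work step. The others rest.
4. **Report.** In turn, each active agent sends a leading 1 followed by its report. Inactive agents send zeros.
5. **Verdict.** Each agent considers its own message and the others as it read them. It becomes *calm* if all leading bits are 0, or if all are 1 and the reports are acceptable. Otherwise it becomes alarmed.

**Lemma 1.** *Suppose there is an agent for whom every stage is clear. Then each clear stage $\ell$ has the following properties.*

1. *All agents are active if someone is alarmed at the call, and none is active otherwise.*
2. *All agents are calm at its end.*
3. *At its end, the agents' latest reports all come from one stage $\ell'\ge\ell$, and they are acceptable for that stage.*

*Proof.* In a clear stage all bits are read correctly, which gives (1). Completeness then gives (2).

For (3), let $o$ be the agent in the hypothesis. Let $\ell'\ge\ell$ be the latest stage so far with an active agent. It exists because everyone is active in stage $J$.

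Agent $o$ was calm at the end of stage $\ell'$. If $\ell'=\ell$, this is (2). If $\ell'>\ell$, an alarmed $o$ would have been active in stage $\ell'-1$.

Now $o$ read stage $\ell'$ correctly, and some leading bit was 1. Since $o$ became calm, all agents were active and their actual reports were acceptable. Nobody has reported since. ∎

Stage $\ell'$ itself need not be clear. The victims may have misread everything in it.

### A.2 The Schedule

A **run of size $N\ge2$** is timed as follows. Let $K_\ell$ be the number of slots in stage $\ell$, and put $m_\ell=\ell^2K_\ell$. Let $J$ be the largest integer such that
$$600\,m_\ell16^\ell\ln N\le\mu^2N\qquad\text{for all }\ell\le J.\tag{3}$$
Then $J\to\infty$ as $N\to\infty$. Each slot of stage $\ell$ lasts $\lceil N/m_\ell\rceil$ rounds.

By (3), $m_\ell\le N$, so stage $\ell$ takes at most $2N/\ell^2$ rounds. Stages $J,\dots,\ell$ together take at most $4N/\ell$ rounds. The agents rest after the last stage, so that the run takes exactly $4N$ rounds.

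Call the run **quiet** if, for every agent and every slot, the average noise has magnitude at most $\sqrt{6\ln N/\tau}$, where $\tau$ is the slot's length.

**Lemma 2.** *A run is quiet with probability at least $1-10n/N^2$. In a quiet run, every stage is clear for every honest agent. If the total corruption during a quiet run is at most $B$, then stage $\ell\le J$ is clear whenever*
$$10\,m_\ell4^\ell B\le\mu N.\tag{4}$$
*The same holds if the run is preceded by one extra slot of length $N$ that counts toward the clearness of every stage.*

*Proof.* Each noise bound fails with probability at most $2N^{-3}$, by the sub-Gaussian martingale inequality. There are $n$ agents and at most $5N$ slots.

Every slot relevant to stage $\ell$ has length at least $N/m_\ell$. In a quiet run, (3) bounds its average noise by $\mu4^{-\ell}/10$. Under (4), the same bound holds for its average corruption. ∎

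## Appendix B: Proofs in Section 3

### B.1 Proof of Theorem 1(1)

Let $\tilde u$ be a decoy with equilibrium $\tilde x$, and set $c_{i,t}=\tilde u_i(x_t)-u_i(x_t)$. This is an attack on $V$. Play has the same law as unattacked play in $\tilde u$, so consistency gives $\mathbb E\|x_t-\tilde x\|^2\to0$.

Each $\tilde u_i-u_i$ is $2L$-Lipschitz and vanishes at $\tilde x$. Hence
$$\mathbb EB_T\le2L|V|\sum_{t\le T}\mathbb E\|x_t-\tilde x\|=o(T).\qquad∎$$

### B.2 Two Tasks

**The coin task.** Before the run, agent 1 draws $U$ uniformly from $[0,1)$. In the work step of stage $\ell$, agent 1, if active, sends the first $\ell$ binary digits of $U$. Each active agent reports these digits as it knows them. Reports are acceptable if they are equal. There is no check, and completeness is immediate.

**The model task.** By Arzelà–Ascoli, the closed class $\mathcal C$ is compact in the uniform norm. For each $\ell$ fix a finite $h$-net $Z_\ell\subset X$, where $h=2^{-\ell}$. Put $\Theta=2L+3$.

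- *Work.* There is one slot for each point of $Z_\ell$, in which each active agent plays its component of that point. In turn, each active agent then sends its rounded readings. Its report is the table of all $n$ agents' rounded readings, as it knows them.
- *Acceptance.* The reports must be equal, and the common table must be entrywise within $h$ of the values of some game in $\mathcal C$.
- *Update.* At the end of the stage, each active agent takes as its *model* a game $\hat u\in\mathcal C$ nearest to its report in maximum entrywise distance. Ties are broken by a common rule. Its rest point becomes its component of $x^*(\hat u)$.
- *Check.* An agent $i$ that has a model $\hat u$ from this run becomes alarmed if its reading differs from $\hat u_i(x^*(\hat u))$ by more than $\Theta h$.

The task is complete because $\mu h^2/5+h/2\le h$.

**Lemma 3.** *In a run of the model task, suppose $V\ne[n]$, every stage is clear for every honest agent, and stages $\ell,\dots,1$ are clear. Put $h=2^{-\ell}$. After stage $\ell$, the agents rest at $\hat x=x^*(\hat u)$ for the remainder of the run, where $\hat u\in\mathcal C$ satisfies*
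$$\max_{j\notin V}\|\hat u_j-u_j\|_\infty\le\Theta h,\qquad\max_i|\hat u_i(\hat x)-u_i(\hat x)|\le(\Theta+1)h.\tag{5}$$

*Proof.* By Lemma 1, at the end of stage $\ell$ the agents hold the same acceptable table, from a stage $\ell'\ge\ell$ in which all were active. They therefore hold the same model $\hat u$. Row $i$ of the table is agent $i$'s own list of rounded readings.

Put $h'=2^{-\ell'}\le h$. If stage $\ell'$ is clear for agent $i$, then $|\hat u_i-u_i|\le2h'$ on the net. Both functions are $L$-Lipschitz, so
$$\|\hat u_i-u_i\|_\infty\le(2+2L)h'\le\Theta h.\tag{6}$$
This proves the first inequality in (5).

If $\ell'=\ell$, then (6) holds for every agent, which proves the second. If $\ell'>\ell$, nobody was active in stage $\ell$. Its check was then played at $\hat x$ and alarmed nobody. Its errors were at most $h$, so the second inequality holds again.

All agents are calm after stage $\ell$. Consider a later stage, of radius $H\ge2h$, that starts with everyone calm at $\hat x$. Each discrepancy in its check is at most
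$$(\Theta+1)h+H\le\tfrac12(\Theta+3)H\le\Theta H.$$
Nobody is alarmed, so by Lemma 1 nobody is active and all stay calm. Induction completes the proof. ∎

**Lemma 4.** *Fix $u$ and $V$. Let $\varepsilon_\ell$ be the supremum of $\operatorname{dist}(\hat x,\mathcal D(u,V))$ over all $\hat u\in\mathcal C$ satisfying (5) with $h=2^{-\ell}$. Then $\varepsilon_\ell\to0$.*

*Proof.* Otherwise there is a sequence of such games, with $\ell\to\infty$, whose equilibria stay a positive distance from $\mathcal D(u,V)$. Along a subsequence the games converge uniformly to some $\tilde u\in\mathcal C$, and their equilibria converge to some $\tilde x$.

The Nash inequalities pass to the limit, so $\tilde x=x^*(\tilde u)$. The limit of (5) says that $\tilde u$ is a $V$-decoy. Thus $\tilde x\in\mathcal D(u,V)$, a contradiction. ∎

### B.3 Proof of Theorem 1(2)

The dynamics has phases $s=s_0,s_0+1,\dots$, with $N=2^s$. Here $s_0$ is large enough that $J\ge1$ for both tasks in all phases. Rest points start at $p$ and carry over between runs. In phase $s$, agent $i$ does the following.

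1. It runs the coin task with size $N$, and reads its last report as the binary expansion of a number $U_i\in[0,1)$.
2. It rests for $\lfloor NU_i\rfloor$ rounds.
3. It runs the model task with size $N$.
4. It rests until the phase has lasted $9N$ rounds.

Agents that disagree on $U_i$ are synchronized again at the start of the next phase. Phase $s$ ends by round $18N$.

Fix $u$, $V\ne[n]$, a sublinear attack and an integer $\ell$. Call phase $s$ *good* if:

- $J\ge\ell$ for both tasks;
- (4) holds for stages $1,\dots,\ell$ of both tasks, with $B=B_{18N}$;
- both runs are quiet, with slots timed by agent 1.

The first condition holds for large $s$. The second asks that $B_{18N}/N$ be below a positive constant depending on $\ell$, so its probability tends to 1 by Markov's inequality. The second run's timing is determined before that run starts, so Lemma 2 applies to both runs. Thus phase $s$ is good with probability tending to 1.

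In a good phase, Lemmas 1 and 2 show that nobody is active in the coin run after stage $\ell$. Play in that run therefore stays within $R2^{-\ell}$ of the rest profile. Moreover, all $U_i$ are equal and lie in $[U-2^{-\ell},U]$. The model run is then synchronized. By Lemmas 3 and 4, after its stage $\ell$ the agents rest within $\varepsilon_\ell$ of $\mathcal D(u,V)$.

Let $t$ be a round of phase $s$, and suppose phases $s-1$ and $s$ are both good. Then
$$\operatorname{dist}(x_t,\mathcal D(u,V))\le\varepsilon_\ell+R2^{-\ell},$$
unless $t$ is among the first $4N/\ell$ rounds of the model run. That exception requires $U$ to lie in a deterministic interval of length $4/\ell+2^{-\ell}+1/N$. Since $U$ is uniform,
$$\limsup_{t\to\infty}\mathbb E\operatorname{dist}(x_t,\mathcal D(u,V))^2\le(\varepsilon_\ell+R2^{-\ell})^2+R^2(4/\ell+2^{-\ell}).$$
Letting $\ell\to\infty$ proves the convergence. Consistency is the case $V=\emptyset$, since $\mathcal D(u,\emptyset)=\{x^*(u)\}$. ∎

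## Appendix C: Technical Details for Section 4

Constants in $O(\cdot)$ depend only on $n,X,\beta,L,\mu,\Lambda$, and in C.3 also on $\alpha,\rho$.

### C.1 The Gradient Task

The rest profile $z$ stays fixed, and there is no check. The run is preceded by a *level slot* of $N$ rounds at $z$, which is the extra slot of Lemma 2.

In the work step, each agent $j$ has two slots for each of its coordinate directions $e$. If active, it plays $z_j^h+he$ and $z_j^h-he$ in them, while the others rest. Each active agent $i$ divides the difference of its two readings by $2h$. Over all $j$ and $e$, this estimates the full gradient $\nabla u_i(z)$. Its report consists of $z_i$, its level-slot reading and this estimate, all rounded.

Put $\kappa=LR+1$. Reports are acceptable if there are $u'\in\mathcal C$ and $x'\in X$ such that each agent's report is entrywise within $\kappa h$ of $(x'_i,u'_i(x'),\nabla u'_i(x'))$.

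Suppose all agents are active and the stage is clear for $i$. By the mean value theorem, each gradient entry reported by $i$ has error at most
$$LRh+\mu h/5+h/2\le\kappa h.\tag{7}$$
The other entries have error at most $h$. So the task is complete, with $u'=u$ and $x'=z$.

At the end of the run, let $g_i$ be the block of agent $i$'s last reported gradient that corresponds to its own coordinates. Write $g=(g_i)_i$.

**Lemma 5.** *Let $V$ be witnessed. In a quiet run with total corruption at most $B$, both $\|g-v(z)\|^2$ and the squared distance from $z$ of every profile played are*
$$O\big(N^{-1/2}\ln^2N+\psi(B/N)\big).$$

*Proof.* Reports have $O(\ell)$ bits, so $m_\ell\le K\ell^3$ for a constant $K\ge1$. Let $\ell$ be the largest integer in $[1,J]$ with $10K\ell^34^\ell B\le\mu N$. If there is none, then $B/N>\mu/(40K)$, and the claim follows because $X$, $g$ and $v$ are bounded.

Otherwise put $h=2^{-\ell}$. We bound $h$ in two cases.

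- If $\ell=J$, then (3) fails at $J+1$, and $J\le\ln N$. This gives $h^2=O(N^{-1/2}\ln^2N)$.
- If $\ell<J$, then $h^2<40K(\ell+1)^3B/(\mu N)$ and $4^\ell\le N/B$. This gives $h^2=O(\psi(B/N))$.

It remains to bound both distances by $O(h)$. By Lemma 2, stages $\ell,\dots,1$ are clear. By Lemma 1, nobody is active after stage $\ell$, so play stays within $Rh$ of $z$. Also, the final reports come from one stage $\ell'\ge\ell$ and are acceptable, with some $u'$ and $x'$.

Three kinds of reported entries are within $O(h)$ of the truth:

- all positions, because they suffer only rounding;
- all levels, because the level slot counts toward the clear stage $\ell$;
- the honest agents' gradients, by (7) at stage $\ell'$.

Acceptability thus gives $\|x'-z\|=O(h)$. By regularity of $u'$, it further gives $|u_i(z)-u_i'(z)|=O(h)$ for all $i$, and $\|\nabla u_j(z)-\nabla u'_j(z)\|=O(h)$ for honest $j$. By (1), $\|v(z)-v'(z)\|=O(h)$.

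Finally, $\|g-v'(x')\|=O(h)$ by acceptability, and $\|v'(x')-v'(z)\|=O(h)$ by regularity. Hence $\|g-v(z)\|=O(h)$. ∎

### C.2 Proof of Theorem 2

Put $\eta=\beta/(nL^2)$ and $q=\sqrt{1-\beta^2/(nL^2)}$. Choose an integer $M$ with $q^M\le1/4$.

The dynamics starts at $z=p$ and has phases $s\ge s_0$, where $s_0$ ensures $J\ge1$ throughout. Phase $s$ consists of $M$ runs of the gradient task with $N=2^s$. After each run, agent $i$ takes the projected step
$$z_i\leftarrow\Pi_{X_i}(z_i+\eta g_i).$$
A phase lasts $5M2^s$ rounds, so $t=\Theta(2^s)$ for every round $t$ of phase $s$.

The field $v$ is $\sqrt nL$-Lipschitz, and $x^*=\Pi_X(x^*+\eta v(x^*))$. Since $1-2\eta\beta+\eta^2nL^2=q^2$, strong monotonicity and nonexpansiveness of the projection give
$$\|z^{\rm new}-x^*\|\le q\|z-x^*\|+\eta\|g-v(z)\|.\tag{8}$$

Fix a round $t$ in phase $s$, and a realization of the noise and corruptions. The dynamics and its schedule are deterministic. Setting all corruptions after round $t$ to zero, while keeping the noise values, changes neither $x_t$ nor which runs are quiet. We may therefore apply Lemma 5 to every run with $B=B_t$.

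Let $F_r$ be the event that some run of phase $r$ is not quiet, and put
$$\delta_r^2=r^22^{-r/2}+\psi(B_t/2^r)+\mathbf 1_{F_r}.$$
In phase $r$, all gradient errors and all distances of play from the rest profile are $O(\delta_r)$. This follows from Lemma 5 outside $F_r$, and from boundedness on $F_r$.

Let $a_r=\|z-x^*\|$ at the start of phase $r$. By (8), $a_{r+1}\le a_r/4+O(\delta_r)$, so $a_{r+1}^2\le a_r^2/8+O(\delta_r^2)$. Also $\|x_t-x^*\|\le a_s+O(\delta_s)$. Therefore
$$\|x_t-x^*\|^2=O\Big(8^{-s}+\sum_{r=s_0}^s8^{r-s}\delta_r^2\Big).$$
Concavity gives $\psi(\lambda b)\le\lambda\psi(b)$ for $\lambda\ge1$. Summing the geometric series and using $t=\Theta(2^s)$,
$$\|x_t-x^*\|^2=O\Big(\frac{\ln^2t}{\sqrt t}+\psi(B_t/t)+\sum_{r=s_0}^s8^{r-s}\mathbf 1_{F_r}\Big).$$

By Lemma 2, $\Pr(F_r)\le10nM4^{-r}$. The last sum thus has expectation $O(4^{-s})$, and Jensen's inequality gives (2). By Borel–Cantelli, almost surely only finitely many $F_r$ occur. The last sum is then a random constant times $8^{-s}$ for large $s$, and is eventually below the first term. ∎

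### C.3 Proof of Proposition 1

End each run after stage $\ell_0=\lceil\alpha\log_2N\rceil$, and rest for its remainder. Since $\alpha<1/4$, we have $\ell_0\le J$ for large $N$. Increase $s_0$ accordingly.

Take any regular game with no attack. Whenever agent $i$ probes its own coordinates, the others rest. So in a quiet run the estimate (7) holds for $g_i$, whichever stage produced it and whichever other agents were active. Gradient errors and movements are therefore $O(N^{-\alpha})$. The argument of C.2, with $\delta_r^2=4^{-\alpha r}+\mathbf 1_{F_r}$, proves the first claim.

For the second claim, the corruption in a run of size $N$ is $O(N^\rho)$. For large $N$, the stage $\ell$ in the proof of Lemma 5 exists and satisfies
$$4^{-\ell}=\tilde O(N^{-1/2}+N^{\rho-1})=o(N^{-2\alpha}).$$
Hence $\ell\ge\ell_0$, and nobody would have been active in the omitted stages of a quiet run. The argument of C.2 applies with $B=O(2^{\rho r})$ in phase $r$. ∎

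### C.4 Proof of Theorem 3

For $\epsilon\in(0,1]$ consider the two games
$$u_1^\pm(x)=-x_1^2\pm\epsilon^2\sin(x_1/\epsilon)+x_2^2,\qquad u_2^\pm=-u_1^\pm.$$
The second derivative of $u_1^\pm$ in $x_1$ lies in $[-3,-1]$, and both games are regular with $\beta=1$ and $L=4$. Their equilibria are $(\pm\theta\epsilon,0)$, where $2\theta=\cos\theta$. In particular $\theta>1/3$.

*The noise term.* This is a standard two-point argument; compare Shamir (2013). Use no attack, and take $\epsilon^2=1/(4\sqrt T)$. The means of each of the $2T$ observations differ by at most $2\epsilon^2$ between the games. The Kullback–Leibler divergence between the two histories is thus at most $4T\epsilon^4=1/4$. By Pinsker's inequality,
$$\Pr\nolimits_+(x_{1,t}\le0)+\Pr\nolimits_-(x_{1,t}>0)\ge1/2.$$
Averaged over the two games, the expected squared error in each round is at least $\theta^2\epsilon^2/4\ge1/(144\sqrt T)$.

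*The corruption term.* Let $B>0$ and $\epsilon^2=B/(2T)$. The attacker uses
$$c_{1,t}=-x_{2,t}^2\mp\epsilon^2\sin(x_{1,t}/\epsilon).$$
It stops permanently the first time this would take its total above $B$.

Couple the two games by using the same noise and private randomness. Let $\zeta_t$ be the actions agent 1 would take if it always observed $-\zeta_t^2+\xi_{1,t}$. This sequence is the same in both games.

If the attacker has not stopped by round $T$, then $x_{1,t}=\zeta_t$ for all $t\le T$. If it has stopped, then $\sum_{t\le T}x_{2,t}^2>B-T\epsilon^2=B/2$. So the total squared error in game $\pm$ is at least
$$\min\Big\{B/2,\ \sum_{t\le T}(\zeta_t\mp\theta\epsilon)^2\Big\}.$$
The two sums add up to at least $2T\theta^2\epsilon^2\ge B/9$, so one of them is at least $B/18$. The total error averaged over the two games is thus at least $B/36$ in every realization. Choosing whichever construction gives the larger bound proves the theorem. ∎

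## Appendix D: Examples and Limits of the Defense

### D.1 Proof of Proposition 2

Suppose no nonzero vector of $W$ is supported in $V$. Then $V\ne[n]$, and the projection of $W$ onto the honest coordinates is injective. Each $u_k$ is therefore a linear combination of the honest utilities, with coefficients depending only on $W$ and $V$. Differentiating gives (1).

For any witnessed $V$, the right side of (1) vanishes when $u'$ is a decoy and $x$ is its equilibrium. That point then satisfies the first-order equilibrium conditions of $u$. Hence $\mathcal D(u,V)=\{x^*(u)\}$.

Conversely, let $w\in W$ be supported in $V$, with $w_k=1$. Choose $\omega\in W$ with no zero coordinate. This is possible because $W$ is not a finite union of proper subspaces. Define
$$u_i(x)=-\lambda\sum_j\frac{\omega_i}{\omega_j}\|x_j-p_j\|^2,\qquad\tilde u(x)=u(x)+\lambda\big(\langle x-p,e_k\rangle-\tfrac12\big)w.$$
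Both games take values in $W$. For large $\lambda$ they are $\beta$-strongly monotone and audible, and they are then regular for large $L$. Their equilibria are $p$ and $p+e_k/2$. The added term vanishes at the latter point, so $\tilde u$ is a $V$-decoy. ∎

### D.2 Proof of Proposition 3

Write $S=\sum_ix_i$. For $k\ne j$ we have $\partial_ku_j=x_j\pi'(S)\le-\underline xb_0$. The games are thus audible with $\mu=\min\{1,2\underline xb_0\}$. For a victim $k$ and an honest agent $j$,
$$v_k=\pi(S)-\gamma_k+x_k\pi'(S)=\frac{u_k}{x_k}+\frac{x_k}{x_j}\,\partial_ku_j .$$
For an honest $k$, $v_k$ is an entry of $\nabla u_k$. Together these give (1), and hence $\nu\ge n$ as in D.1.

Now let $\tilde u$ be the given linear-price game, with price $\tilde\pi$, interior equilibrium $\tilde x$ and total output $\tilde S$. For small $\theta\ne0$, let $u$ have the same costs and the price $\tilde\pi(S)+\theta(\tilde S-S)$. Then $u(\tilde x)=\tilde u(\tilde x)$, so $\tilde u$ is an $[n]$-decoy for $u$. Since $v_i(\tilde x)=-\theta\tilde x_i\ne0$, the point $\tilde x$ is not the equilibrium of $u$. ∎

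### D.3 Audibility Cannot Be Dropped

Let $X_i=[-1,1]$. Let $\mathcal C$ contain just two games, given for all $i$ by $u_i=-x_i^2$ and by $u_i'=-x_i^2+x_i-\frac12$. Then $\mathcal D(u,\{1\})=\{0\}$.

In game $u$, use the attack $c_{1,t}=x_{1,t}-\frac12$. Agent 1 sees exactly what it would see in $u'$. Under any consistent dynamics, $x_{1,t}\to\frac12$ in mean square, and so the attack is sublinear. The conclusion of Theorem 1(2) fails for this class.

### D.4 The Honest Agent Must Stay Honest

Suppose the uncorrupted observations are conditionally independent signs $\pm1$ with means $u_i(x_t)\in[-\frac12,\frac12]$. Let $\tilde u$ be an $[n]$-decoy with
$$\Delta(x):=\sum_i|\tilde u_i(x)-u_i(x)|\le4^{-n}\qquad\text{for all }x.$$
We show that a sublinear attack, altering at most one observation per round, steers every consistent dynamics to $x^*(\tilde u)$.

Let $P$ and $\tilde P$ be the laws of the observation vector at $x_t$ in the two games. List $\{\pm1\}^n$ in Gray-code order $y^1,\dots,y^{2^n}$, so that neighbors differ in one coordinate. Put $f_m=\sum_{r\le m}(P-\tilde P)(y^r)$. Then $|f_m|$ is at most the total variation distance, which is at most $\Delta(x_t)/2$.

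Move probability mass $f_m$ from $y^m$ to $y^{m+1}$, or mass $-f_m$ in the opposite direction if $f_m<0$. Each point gives away at most $\Delta(x_t)\le4^{-n}\le P(y^m)$. The attacker can therefore realize all these moves by randomly flipping at most one observed sign.

The resulting law is $\tilde P$, and the expected cost in the round is $2\sum_m|f_m|\le2^n\Delta(x_t)$. The argument of B.1 now applies. ∎
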